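# Asynchronous Cellular Learning Automata with Pairwise Rules: Convergence Independent of the Number of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study asynchronous cellular learning automata that use the linear reward-inaction algorithm with a constant learning parameter $a$, a pairwise potential rule without ties, and a random initial configuration. On every graph of bounded degree with $n$ cells, the total time that the cells of the mean flow spend at mixed states is $O(n)$, with an exponential tail. On the infinite lattice, the automaton itself converges, and the probability that a cell ends away from its best action tends to zero with $a$. On finite graphs, if $a$ may be drawn at random from $[a_*,1)$, the smallest expected fraction of such cells that can be guaranteed is $\Theta(1/\log\log(1/a_*))$.

## I. Introduction

A cellular automaton consists of many cells, each interacting with a few neighbors. A learning automaton keeps a probability vector $P$ over its actions and adjusts it in response to rewards [2]. Under the linear reward-inaction algorithm $L_{R-I}$, a reward for action $r$ causes the update

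$$P\leftarrow(1-a)P+a\,e_r, \tag{1}$$

and a penalty causes no change. Here $0<a<1$ is the learning parameter and $e_r$ is a unit vector.

A cellular learning automaton places a learning automaton in every cell and rewards it by a local rule [3]. Motivated by channel assignment [4], Beigy and Meybodi introduced the asynchronous model (ACLA), in which each cell has its own activation probability [1]. The aim is to reach a *compatible* configuration, that is, a Nash equilibrium of the local rewards.

The model is defined on $\mathbb Z^d$, but its convergence theory concerns a fixed finite number of cells. As in [5], one lets $a\to0$ and obtains a replicator equation, which we call the mean flow. This approximation holds on bounded time intervals and need not predict where the automaton is absorbed [6]. It also lets the required $a$ depend on the number of cells. It therefore leaves open whether a large ACLA learns at all with a given learning parameter.

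The available results on the mean flow are finite-dimensional as well. Kleinberg, Piliouras and Tardos [7] and Panageas and Piliouras [8] show that almost every trajectory avoids the unstable equilibria; see also [9]. These stable manifold arguments do not bound the time spent near saddles. For gradient descent on general smooth functions, that time can be exponential in the dimension, even from a random start [10]. Size-independent bounds are known for better-response paths [11] and zero-temperature spin dynamics [12], where each counted move raises a potential by a definite amount. A mixed trajectory can linger or move with almost no change in potential, so those arguments do not apply.

In this paper we prove three results for pairwise potential rules without ties and random initial configurations.

1. On $n$ cells, the total time $M$ that the cells of the mean flow spend at mixed states satisfies $\mathrm E\,e^{\kappa M}\le e^{Cn}$ (Theorem 1). This one bound covers all saddles met during the entire trajectory. In the language of games, it is a dimension-free saddle escape theorem for replicator dynamics in network coordination games.
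2. On every finite graph, a suitable random choice of $a\ge a_*$ leaves an expected fraction $O(1/\log\log(1/a_*))$ of cells away from their best actions (Theorem 2). This order is optimal, and no small deterministic $a$ gives a vanishing fraction on all graphs (Theorem 4).
3. On $\mathbb Z^d$, the mean flow converges almost surely to a deterministic compatible configuration. The final configuration of the ACLA tends to it in probability, cell by cell, as $a\to0$ (Theorem 3).

The proof of Theorem 1 compares a volume expansion with a count of trajectories. The use of a monotone indefinite quadratic form to obtain expansion follows Wojtkowski [14], and the comparison is in the spirit of Pesin's entropy formula [15]. The double logarithm comes from the inertia of accumulated rewards. The same inertia underlies the exponential lower bounds for follow-the-regularized-leader in [13].

Section II gives the model. Section III treats the mean flow and Section IV the automaton. Section V contains lower bounds and examples, and Section VI concludes.

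## II. Asynchronous Cellular Learning Automata with Pairwise Rules

The cells are the vertices of a finite or countable graph with degrees at most $\Delta\ge1$. We write $j\sim i$ for neighbors and $N_R(i)$ for the ball of radius $R$ around $i$. Each cell has $m\ge2$ actions.

*Definition 1:* Cell $i$ has an activation probability $\rho_i\in[\rho,1]$ and a rule $F^i(\alpha)\in[f,1]$, where $\rho,f>0$. The rule depends on the actions of $i$ and its neighbors. At step $k=0,1,\dots$, the following happens independently at all cells.

1. With probability $\rho_i$, cell $i$ is activated and draws $\alpha_i(k)$ from its vector $P_i(k)$. Otherwise $\alpha_i(k)=\alpha_i(k-1)$.
2. An activated cell is rewarded with probability $F^i(\alpha(k))$.
3. A rewarded cell applies (1). Every other cell keeps its vector.

The actions $\alpha(-1)$ are arbitrary. We make three assumptions.

**(A1) Pairwise potential rule.** There are vectors $b_i$ and matrices $H_{ij}=H_{ji}^{\mathsf T}$ such that

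$$F^i(\alpha)=b_i(\alpha_i)+\sum_{j\sim i}H_{ij}(\alpha_i,\alpha_j)+(\text{a term not depending on }\alpha_i).$$

**(A2) No ties.** Changing only $\alpha_i$ always changes $F^i(\alpha)$ by at least $\gamma>0$ in absolute value.

**(A3) Random start.** $P_{ir}(0)$ is proportional to $e^{\xi_{ir}}$, where the vectors $\xi_i\in\mathbb R^m$ are independent and have densities at most $B\exp(-|\xi_i|_1/B)$.

Assumption (A1) covers Ising and Potts interactions, pairwise interference costs, and commutative rules that are sums of symmetric one-cell and two-cell terms. Commutativity alone does not give the potential required in [1, Theorem 4]. For example, with the term $\alpha_{i-1}\alpha_i\alpha_{i+1}$ on a line, the mixed difference in cells $i,i+1$ depends on $\alpha_{i-1}$ for $F^i$ and on $\alpha_{i+2}$ for $F^{i+1}$.

For a uniform rule, (A2) holds for almost every choice of $b$. Assumption (A3) covers the uniform distribution on the simplex and small uniform perturbations of any interior vector.

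We may normalize $b_i$ and $H_{ij}$ to vanish whenever an argument is the first action. Their entries are then first and second differences of $F^i$, and so lie in $[-2,2]$. The letters $c,C$ denote positive constants depending only on $m,\Delta,\rho,f,\gamma,B$. They never depend on the graph or on $a$.

### A. Definitions and Notations

*Definition 2:* A cell $i$ is *content* in an action profile $\sigma$ if $\sigma_i$ maximizes $F^i$ when the other actions are fixed. The profile is *compatible* if every cell is content. By (A2), it is then a strict Nash equilibrium.

Put $d_i(p)=b_i+\sum_{j\sim i}H_{ij}p_j$, so that $d(p)=b+Hp$. The matrix $H$ is symmetric, has zero diagonal blocks, and has norm at most $h:=2m\Delta$. The difference $d_{ir}-d_{is}$ is the average reward advantage of $r$ over $s$, so its absolute value is at most $1$. Let $\Sigma(q)=\operatorname{diag}(q)-qq^{\mathsf T}$.

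*Definition 3:* The *mean flow* is the solution of

$$\dot p_i=\rho_i\Sigma(p_i)d_i(p),\qquad p(0)=P(0). \tag{2}$$

The field is Lipschitz in the supremum norm, so the solution exists and is unique on infinite graphs too. It can be written as

$$p_{ir}=\frac{e^{\rho_iy_{ir}}}{\sum_se^{\rho_iy_{is}}},\qquad y(t)=x+tb+Hz(t),\qquad z(t)=\int_0^tp, \tag{3}$$

where $x_i=\xi_i/\rho_i$.

*Definition 4:* The *hesitation* of cell $i$ is $\mu_i=1-\sum_rp_{ir}^2$, the probability that two independent draws from $p_i$ differ. The total hesitation is

$$M_T=\sum_i\int_0^T\mu_i\,dt,\qquad M=M_\infty.$$

From the definition and from $\dot p_{ir}=\rho_i\sum_sp_{ir}p_{is}(d_{ir}-d_{is})$, we have

$$1-\max_rp_{ir}\le\mu_i\le2(1-\max_rp_{ir}),\qquad|\dot p_i|_1\le\mu_i,\qquad|\dot\mu_i|\le2\mu_i. \tag{4}$$

*Lemma 1:* If $\int_0^\infty\mu_i\,dt<\infty$ for every $i$, then $p_i(t)\to e_{\omega_i^*}$ for every $i$, where $\omega^*$ is a compatible profile.

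*Proof:* By (4), $p_i$ has finite length and its limit is a unit vector. If some $r$ were better than $\omega_i^*$, then $y_{ir}-y_{i\omega_i^*}$ would tend to $+\infty$, contradicting (3). ■

## III. Behavior of the Mean Flow

In this section there are $n<\infty$ cells, and all quantities are regarded as functions of $x\in\mathbb R^{mn}$. Write $\Sigma_i=\Sigma(p_i)$. Let $G=\partial p/\partial y$ be the block diagonal matrix with blocks $\rho_i\Sigma_i$, so that $0\preceq G\preceq I$.

The potential $\Phi=b\cdot p+\frac12p\cdot Hp$ satisfies $|\Phi|\le(2+\Delta)n$ and $\dot\Phi=d\cdot Gd$. Hence

$$\sum_i\int_0^\infty d_i\cdot\Sigma_id_i\,dt\le Cn. \tag{5}$$

### A. The Instability Property

Let $S=G^{1/2}HG^{1/2}$, and let $\operatorname{tr}S_+$ be the sum of its positive eigenvalues. Define

$$U_T=\int_0^T\operatorname{tr}S_+\,dt.$$

We first show that hesitation forces either a gain in potential or instability.

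*Lemma 2:* $M_T\le C_1(n+U_T)$ for a constant $C_1$.

*Proof:* Draw $r,s$ from $p_i$ and $\alpha_j$ from $p_j$ for $j\sim i$, all independently. Let $D=F^i(r,\alpha)-F^i(s,\alpha)$. By (A2), $\mathrm ED^2\ge\gamma^2\mu_i$.

Put $v=e_r-e_s$. Given $r,s$, the variable $D$ has mean $v\cdot d_i$ and variance $\sum_{j\sim i}v\cdot H_{ij}\Sigma_jH_{ji}v$. Since $\mathrm E\,vv^{\mathsf T}=2\Sigma_i$,

$$\gamma^2\mu_i\le2\,d_i\cdot\Sigma_id_i+2\sum_{j\sim i}\operatorname{tr}(\Sigma_iH_{ij}\Sigma_jH_{ji}).$$

The traces, summed over $i$ and $j$, total at most $\rho^{-2}\operatorname{tr}S^2$. The diagonal blocks of $S$ vanish, so $\operatorname{tr}S=0$. Together with $\|S\|\le h$, this gives $\operatorname{tr}S^2\le2h\operatorname{tr}S_+$. Integrate and use (5). ■

The next lemma shows that instability accumulates in the Jacobian of a single injective map. Expansion gained at one saddle cannot be canceled at a later one.

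*Lemma 3:* The map $\Theta_T(x)=x+hz(T)$ is injective, and $|\det D\Theta_T|\ge e^{U_T}$. Consequently, for every measurable $\varphi\ge0$,

$$\int e^{U_T(x)}\varphi(\Theta_T(x))\,dx\le\int\varphi. \tag{6}$$

*Proof:* For two solutions put $u=x-\tilde x$ and $\zeta=z-\tilde z$. The map $y\mapsto p$ is monotone because $G\succeq0$. Therefore

$$\frac d{dt}(2u\cdot\zeta+\zeta\cdot H\zeta)=2(y-\tilde y)\cdot(p-\tilde p)\ge0.$$

The expression in parentheses vanishes at $t=0$. Since $H\preceq hI$, it follows that $|u+h\zeta|^2\ge|u|^2$. This proves injectivity.

Let $K=\partial z/\partial x$, and define

$$X=I+hK,\qquad Y=I+HK,\qquad W=h^{-1}I+K+K^{\mathsf T}+K^{\mathsf T}HK.$$

Then $X=D\Theta_t$, $\dot K=GY$ and $\dot W=2Y^{\mathsf T}GY$. Thus $hW\succeq I$. Moreover,

$$X^{\mathsf T}X-hW=hK^{\mathsf T}(hI-H)K\succeq0.$$

So $X$ is invertible and $(\det X)^2\ge\det(hW)$.

Put $\Pi=YW^{-1}Y^{\mathsf T}\succeq0$. We claim that also $\Pi\succeq H$. Given a vector $w$, let $v=X^{-1}w$ and $u=hv$, so that $Ku=w-v$. Since $W$ is positive definite,

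$$\begin{aligned}
w\cdot\Pi w&\ge2w\cdot Yu-u\cdot Wu\\
&=2hw\cdot v+2w\cdot H(w-v)-h|v|^2-2hv\cdot(w-v)-(w-v)\cdot H(w-v)\\
&=w\cdot Hw+v\cdot(hI-H)v\ \ge\ w\cdot Hw.
\end{aligned}$$

Thus $G^{1/2}\Pi G^{1/2}$ dominates both $0$ and $S$. Taking its trace in an orthonormal eigenbasis of $S$ gives $\operatorname{tr}(G\Pi)\ge\operatorname{tr}S_+$. Hence

$$\frac d{dt}\log\det(hW)=2\operatorname{tr}(G\Pi)\ge2\operatorname{tr}S_+.$$

As $hW(0)=I$, the determinant bound follows. Inequality (6) is the change of variables formula. ■

### B. Counting the Trajectories

To use (6), we construct a function $\varphi$ of mass at most one that is large at the points $\Theta_T(x)$. The estimate must not depend on $T$.

*Definition 5:* The *leader* $\sigma_i(t)$ is initially an action maximizing $y_i(0)$. When the leader is $r$, it *switches* to $s$ at the first time that $y_{is}-y_{ir}=1$ for some $s$. Any choice between actions goes to the least index. Let $\ell_T$ be the number of switches of all cells in $(0,T]$.

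A new leader maximizes $y_i$ when it takes over. Thus successive switches of a cell are at least one time unit apart.

*Lemma 4:* We have $|p_i-e_{\sigma_i}|_1\le C\mu_i$. For every $\varepsilon>0$,

$$\ell_T\le C(\varepsilon M_T+n/\varepsilon).$$

*Proof:* By (3), the leader has probability $q\ge1/(3m)$. The first assertion follows from $\mu_i\ge2q(1-q)$.

Before a switch from $r$ to $s$, there is an interval $J$ on which $r$ leads and $y_{is}-y_{ir}$ passes from $0$ to $1$ within $[0,1]$. On $J$ we have $p_{is}\ge p_{ir}\ge1/(3m)$. With $g=d_{is}-d_{ir}$,

$$1=\int_Jg\le\int_J(\varepsilon+g^2/\varepsilon)\le9m^2\int_J\big(\varepsilon\mu_i+\varepsilon^{-1}d_i\cdot\Sigma_id_i\big).$$

The intervals belonging to one cell have disjoint interiors. Sum over all switches and use (5). ■

Specifying a switching time directly would cost about $\log T$ bits. The next lemma avoids this cost, because (A2) lets each time be approximately recovered from earlier ones.

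*Lemma 5:* There is a constant $C_2$ with the following property. For every $T>0$ and $0<\theta\le1$, there is $\varphi\ge0$ with $\int\varphi\le1$ such that, for all $x$,

$$\varphi(\Theta_T(x))\ge\exp\Big(-C_2\theta\,(M_T+|x|_1)-\frac{C_2}\theta(n+\ell_T)\Big). \tag{7}$$

*Proof:* Order the switches in $(0,T]$ by time, breaking ties by the index of the cell. The *pattern* $Q$ of $x$ records the sequence of leaders of each cell. For each edge, it also records how the switches of its two ends interleave. It records no times.

There are at most $(2^{\Delta+1}m)^{n+\ell}$ patterns with $\ell$ switches. Indeed, there are at most $2^{n+\ell}$ ways to allot the switches to cells, $m^{n+\ell}$ choices of leaders, and $2^{\Delta\ell}$ interleavings. For each pattern that occurs, fix a total order of its switches consistent with it.

Let $E$ be a switch of cell $i$ from $r$ to $s$, at time $t_E$. Let $E^-$ be the preceding switch of $i$ from $r$ to $s$, and take $t_{E^-}=0$ if there is none. Put $I_E=[t_{E^-},t_E]$ and

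$$\psi_E=\int_{I_E}(e_s-e_r)\cdot\Big(b_i+\sum_{j\sim i}H_{ij}e_{\sigma_j(t)}\Big)dt.$$

Integrate each neighbor's term separately. This expresses $\psi_E$ as a linear form in the vector $\mathbf t$ of switching times, with coefficients determined by $Q$ and bounded by $2$. The form involves only $t_E$, $t_{E^-}$, and the times of neighbors' switches between $E^-$ and $E$.

The coefficient of $t_E$ is $F^i(s,\alpha)-F^i(r,\alpha)$ for a profile $\alpha$ determined by $Q$. Thus, in the fixed order, the forms $\psi_E$ make a triangular system whose diagonal entries have absolute value at least $\gamma$. For $|g|\ge\gamma$ and real $u$,

$$\sum_{k\in\mathbb Z}e^{-\theta|gk+u|}\le\frac2{1-e^{-\theta\gamma}}\le\frac4{\theta\gamma}.$$

Summing over the variables from last to first gives

$$\sum_{\tau\in\mathbb Z^\ell}\exp\Big(-\theta\sum_E|\psi_E(\tau)|\Big)\le\Big(\frac4{\theta\gamma}\Big)^\ell. \tag{8}$$

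Next we bound the forms at the true times. If $e_{\sigma_j}$ is replaced by $p_j$, the integral defining $\psi_E$ becomes the increment of $y_{is}-y_{ir}$ over $I_E$. This increment is $0$ if $E^-$ exists, and is $1-x_{is}+x_{ir}$ otherwise. By Lemma 4, the replacement changes the integral by at most $C\sum_{j\sim i}\int_{I_E}\mu_j$.

For fixed $i,r,s$, the intervals $I_E$ have disjoint interiors. Also, each variable occurs in at most $m^2\Delta+2$ forms. So the rounded vector $\tau=\lfloor\mathbf t\rfloor$ satisfies

$$\sum_E|\psi_E(\tau)|\le C(M_T+|x|_1+\ell_T). \tag{9}$$

Similarly, the vector with blocks $h\int_0^Te_{\sigma_i(t)}dt$ is an affine function $Z_Q(\mathbf t)$ determined by $Q$ and $T$. Lemma 4 and rounding give

$$|\Theta_T(x)-Z_Q(\tau)|_1\le C(M_T+|x|_1+\ell_T). \tag{10}$$

Write $\ell(Q)$ for the number of switches in $Q$, and define

$$\varphi(w)=\sum_Q\sum_{\tau\in\mathbb Z^{\ell(Q)}}\exp\Big(-\frac{A(n+\ell(Q))}\theta-\theta\sum_E|\psi_E(\tau)|-\theta|w-Z_Q(\tau)|_1\Big).$$

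By (8),

$$\int\varphi\le\sum_{\ell\ge0}(2^{\Delta+1}m)^{n+\ell}\Big(\frac4{\theta\gamma}\Big)^\ell\Big(\frac2\theta\Big)^{mn}e^{-A(n+\ell)/\theta}\le1$$

for a sufficiently large constant $A$. Keeping the single term corresponding to $x$ and using (9) and (10), we obtain (7). ■

### C. The Total Hesitation

*Theorem 1:* Under (A1)–(A3), there are constants $\kappa,C>0$ such that, on every graph with $n$ cells,

$$\mathrm E\exp\Big(\kappa\sum_i\int_0^\infty\mu_i(t)\,dt\Big)\le e^{Cn}.$$

In particular, $\mathrm EM$ and the expected length $\mathrm E\sum_i\int_0^\infty|\dot p_i|_1dt$ are $O(n)$.

*Proof:* Insert the function of Lemma 5 into (6). By Lemma 2,

$$\int\exp\Big(\frac{M_T}{C_1}-n-C_2\theta(M_T+|x|_1)-\frac{C_2}\theta(n+\ell_T)\Big)dx\le1.$$

Fix $\theta$ with $C_2\theta\le\min\{1/(4C_1),\rho/B\}$. Then fix $\varepsilon$ in Lemma 4 so that $C_2\ell_T/\theta\le M_T/(4C_1)+Cn$. This gives

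$$\int\exp\Big(\frac{M_T}{2C_1}-\frac\rho B|x|_1\Big)dx\le e^{Cn}.$$

By (A3), the density of $x$ is at most $B^ne^{-\rho|x|_1/B}$. Take $\kappa=1/(2C_1)$ and let $T\to\infty$. The last assertion follows from Jensen's inequality and (4). ■

The order $n$ is attained by $n$ isolated cells. Each constant chosen in this section is bounded by a polynomial in $m,\Delta,1/\rho,1/\gamma,B$, so the proof also gives a polynomial bound on dense graphs. The theorem does not bound the time to convergence, since the flow may wait very long near incompatible corners.

## IV. Behavior of the Automaton with a Constant Learning Parameter

The graph may now be infinite. In Lemmas 6–9 the initial vectors are fixed, and (A3) is not used. Put $L=\log(1/a)$.

Let $\mathcal F_k$ be the history before step $k$. Let $\mathcal F_k^i$ include in addition the actions $\alpha_j(k)$ for $j\sim i$. The activation and the draw of cell $i$ are conditionally independent of these actions. Hence

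$$\mathrm E[P_i(k+1)-P_i(k)\mid\mathcal F_k^i]=a\rho_i\Sigma(P_i(k))\Big(b_i+\sum_{j\sim i}H_{ij}e_{\alpha_j(k)}\Big). \tag{11}$$

### A. Approximation and Absorption

The first two lemmas use standard arguments: summation by parts for Markovian noise [17], and absorption estimates for the linear model [16]. We give the proofs because the constants must be independent of the graph.

*Lemma 6:* $\sup_i\mathrm E|P_i(k)-p_i(ak)|_1\le C\sqrt a\,e^{Cak}$.

*Proof:* Put $\chi_j(l)=e_{\alpha_j(l)}-P_j(l)$ and $A_{ij}(l)=\rho_i\Sigma(P_i(l))H_{ij}$. By (11), the increment of $P_i$ at step $l$ is $a$ times the sum of the field (2) at $P(l)$, a bounded martingale difference, and $\sum_{j\sim i}A_{ij}(l)\chi_j(l)$.

We have $\mathrm E[\chi_j(l+1)\mid\mathcal F_{l+1}]=(1-\rho_j)\chi_j(l)+O(a)$. Therefore

$$\rho_j\chi_j(l)=\chi_j(l)-\chi_j(l+1)+D_j(l+1)+O(a),$$

where $D_j$ is a bounded martingale difference sequence. Since $A_{ij}$ changes by $O(a)$ per step, summation by parts gives

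$$\mathrm E\Big|\sum_{l<k}A_{ij}(l)\chi_j(l)\Big|_1\le C(1+ak+\sqrt k).$$

The Euler error of (2) is $O(a^2)$ per step. Thus the supremum $\epsilon_k$ in the statement satisfies

$$\epsilon_k\le Ca(1+ak+\sqrt k)+Ca\sum_{l<k}\epsilon_l.$$

Gronwall's inequality finishes the proof. ■

*Lemma 7:* For all $i,r,k$,

$$\Pr(P_i\not\to e_r\mid\mathcal F_k)\le\frac{2(1-P_{ir}(k))}{fa}. \tag{12}$$

Almost surely, every $P_i(k)$ converges to a unit vector $e_{\omega_i^a}$.

*Proof:* Put $u=1-P_{ir}$. We may assume $u(k)\le1/2$. Let $\nu\ge k$ be the first step at which cell $i$ is rewarded for an action other than $r$.

On $\{\nu\ge l\}$, the conditional probability of $\nu=l$ is at most $\rho_iu(l)$. With conditional probability at least $\rho_if/2$, action $r$ is rewarded and $u$ falls by $au(l)$. The decreases before $\nu$ total at most $u(k)$. Hence

$$\Pr(\nu<\infty\mid\mathcal F_k)\le\sum_{l\ge k}\mathrm E[\rho_iu(l)1_{\nu\ge l}\mid\mathcal F_k]\le\frac{2u(k)}{fa}.$$

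There are almost surely infinitely many rewards, so $u\to0$ on $\{\nu=\infty\}$. This proves (12).

Choose $N$ with $(1-a)^N\le fa/8$. From any state, a most probable action is rewarded at each of the next $N$ steps with probability at least $(\rho f/m)^N$. By (12), the conditional probability of convergence to a unit vector is therefore bounded below, uniformly in $k$. Lévy's zero-one law gives the second assertion. ■

### B. The Stability Property

Lemma 6 controls the automaton only up to flow time $cL$, when unused actions have probability about $a^c$. The bound (12) becomes useful only when they have probability much less than $a$. In between, a distant disturbance could arrive. We show that it can travel only a bounded distance through content cells.

*Lemma 8:* For every $c_0\in(0,1]$ there are $R_0$ and $C'$, depending only on $c_0$ and the basic parameters, with the following property. Suppose that all cells of $N_{R_0}(i)$ are content in a profile $\sigma$. Suppose also that at step $k_0$,

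$$u_j:=1-P_{j\sigma_j}\le a^{c_0}\qquad\text{for all }j\in N_{R_0+1}(i).$$

Then $\Pr(\omega_i^a\ne\sigma_i\mid\mathcal F_{k_0})\le C'a^{c_0/2}$.

*Proof:* We may assume that $k_0=0$ and that $a$ is small. Set

$$\lambda=\rho\gamma/4,\qquad\beta=2/\rho,\qquad\Lambda=1+\beta\Delta,\qquad\eta=\frac\lambda{2(2+\beta)\Delta}.$$

Let $J_j(k)$ count the neighbors $l$ of $j$ with $\alpha_l(k)\ne\sigma_l$. To account for actions held since earlier activations, use

$$w_j(k)=u_j(k)\big(1+\beta aJ_j(k-1)\big).$$

Then $u_j\le w_j\le2u_j$. By (11), $\mathrm E[u_j(k+1)\mid\mathcal F_k^j]\le(1+a)u_j(k)$. So we always have

$$\mathrm E[w_j(k+1)\mid\mathcal F_k]\le e^{\Lambda a}w_j(k). \tag{13}$$

Now suppose that $j$ is content and $u_l(k)\le\eta$ for all $l\in N_1(j)$. Treating $J_j(k)=0$ and $J_j(k)\ge1$ separately in (11) gives

$$\mathrm E[u_j(k+1)\mid\mathcal F_k^j]\le\big(1-2\lambda a+2aJ_j(k)\big)u_j(k).$$

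Also $\mathrm E[J_j(k)\mid\mathcal F_k]\le(1-\rho)J_j(k-1)+\Delta\eta$. Since $(2+\beta)(1-\rho)\le\beta$, we obtain

$$\mathrm E[w_j(k+1)\mid\mathcal F_k]\le u_j(k)\Big(1+\beta aJ_j(k-1)-\tfrac32\lambda a+Ca^2\Big)\le e^{-\lambda a}w_j(k). \tag{14}$$

Let $\nu_j$ be the first step at which $u_j>\eta$. Define

$$n_0=\Big\lfloor\frac{c_0L}{2\Lambda a}\Big\rfloor,\qquad n_{q+1}=\lfloor(1+\lambda/\Lambda)n_q\rfloor,\qquad\epsilon_q=\max_{j\in N_{R_0+1-q}(i)}\Pr(\nu_j\le n_q).$$

By (13) and the maximal inequality for nonnegative supermartingales, $\epsilon_0\le2a^{c_0/2}/\eta$.

Let $0\le q\le R_0$ and $j\in N_{R_0-q}(i)$, and put $\nu^*=\min_{l\sim j}\nu_l$. Consider

$$Z(k)=w_j(k)\exp\big(\lambda a\min\{k,n_q\}-\Lambda a(k-n_q)_+\big).$$

Stop this process at $\nu_j$, and also at $\nu^*$ if $\nu^*\le n_q$. By (13) and (14), the stopped process is a supermartingale. Its exponential factor is at least $1$ for $k\le n_{q+1}$. Hence

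$$\epsilon_{q+1}\le\Delta\epsilon_q+2a^{c_0}/\eta.$$

For small $a$ we have $an_q\ge(1+\lambda/(2\Lambda))^q\,c_0L/(4\Lambda)$. So we can choose $R_0$, independently of $a$, with $\lambda an_{R_0}\ge L$.

Let $\mathcal E$ be the event that $\nu_l>n_{R_0}$ for all $l\in N_1(i)$. By the recursion, its complement has probability $O(a^{c_0/2})$. The supermartingale with $j=i$ and $q=R_0$ gives

$$\mathrm E[u_i(n_{R_0})1_{\mathcal E}]\le2a^{1+c_0}.$$

Apply (12) at step $n_{R_0}$. ■

Thus the final action of a cell can be read from the mean flow in a bounded ball, during a time window whose endpoints have bounded ratio. Put $\eta_0=\gamma/(4\Delta)$.

*Lemma 9:* There are constants $R$ and $0<c_*<C_*-1$ with the following property. Suppose that every $j\in N_R(i)$ satisfies

$$|\xi_j|_1\le L\qquad\text{and}\qquad\mu_j(t)<\eta_0\quad\text{for all }t\in[c_*L,C_*L].$$

Let $\sigma_j$ be the most probable action of $p_j$ during this interval. Then $i$ is content in $\sigma$, and $\omega^a=\sigma$ on $N_1(i)$ with probability at least $1-Ca^c$.

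*Proof:* By (4) and continuity, $\sigma_j$ does not change during the interval. Choose $c_*\le1$ so small that the error in Lemma 6 at $k_0=\lceil2c_*L/a\rceil$ is at most $Ca^{1/4}$. Put

$$C_*=c_*+\frac4{\rho\gamma},\qquad c_0=\min\Big\{\frac18,\frac{\rho\gamma c_*}4\Big\},\qquad R=R_0+3,$$

where $R_0$ comes from Lemma 8.

Let $j\in N_{R-1}(i)$ and $r\ne\sigma_j$. During the interval, $d_{jr}-d_{j\sigma_j}$ is within $2\Delta\eta_0=\gamma/2$ of its value at the profile $\sigma$. So the derivative of $\log(p_{jr}/p_{j\sigma_j})$ has the sign of that value, and has magnitude at least $\rho\gamma/2$.

This logarithm is at least $-2L$ at time $c_*L$ and is negative throughout the interval. By the choice of $C_*$, its derivative must be negative. Thus $j$ is content and, for small $a$,

$$1-p_{j\sigma_j}(ak_0)\le ma^{\rho\gamma c_*/2}.$$

By Lemma 6 and Markov's inequality, with probability at least $1-Ca^{c_0}$ we have $1-P_{j\sigma_j}(k_0)\le a^{c_0}$ throughout $N_{R-1}(i)$. Apply Lemma 8 to each cell of $N_1(i)$. ■

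### C. Convergence Results

On a finite graph, let $\delta(a)$ be the expected fraction of cells that are not content in the final profile $\omega^a$.

*Theorem 2:* Under (A1)–(A3), on every finite graph,

$$\int_0^{1/e}\delta(a)\,\frac{da}{a\log(1/a)}\le C.$$

In particular, let $a_*<1/e$, and draw $a$ so that $\log\log(1/a)$ is uniform on $[0,\log\log(1/a_*)]$. Then the expected fraction of cells that end discontent is at most $C/\log\log(1/a_*)$.

*Proof:* Let $L\ge1$. By (4), if $\mu_j\ge\eta_0$ somewhere in $[c_*L,C_*L]$, then its integral over that interval is at least $e^{-2}\eta_0$. By (A3), $\Pr(|\xi_j|_1>L)\le Ca^c$. Each cell lies in boundedly many balls of radius $R$. Lemma 9 therefore gives

$$\delta(e^{-L})\le Ce^{-cL}+\frac Cn\sum_j\mathrm E\int_{c_*L}^{C_*L}\mu_j(t)\,dt.$$

Integrate against $dL/L$ over $[1,\infty)$. Each time $t$ receives weight at most $\log(C_*/c_*)$, so the result is at most $C+C\,\mathrm EM/n$. Theorem 1 bounds this by a constant. ■

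We now return to the infinite lattice. Let the cells be $\mathbb Z^d$, with neighbors given by a finite symmetric set of displacements. Let $(F^i,\rho_i)_i$ be a random field with translation-invariant law that satisfies (A1) and (A2). Let the $\xi_i$ be identically distributed, independent of this field, and subject to (A3). This includes a uniform rule with constant or i.i.d. activation probabilities. Periodic ones are included by applying a random shift.

*Theorem 3:* In this setting, the following hold for every cell $i$.

1. $\mathrm E\int_0^\infty\mu_i\,dt\le C$. Almost surely, the mean flow converges at every cell to a compatible profile $\omega^*$.
2. For every $a$, the ACLA converges almost surely at every cell, and
$$\lim_{a\to0}\Pr(\omega_i^a\ne\omega_i^*)=0.$$

In particular, the probability that $i$ is discontent in $\omega^a$ tends to zero with $a$.

*Proof:* Let $V$ be a finite cube, and freeze all cells outside it at their first action. The resulting finite system satisfies the assumptions with the same parameters. Let $p^V$ be its mean flow, with the same initial vectors inside $V$.

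If $i$ is at graph distance at least $k$ from the complement of $V$, iterating the Lipschitz estimate for (2) gives

$$\sup_{t\le T}|p_i(t)-p_i^V(t)|_1\le2(CT)^k/k!.$$

For fixed $k$, the proportion of such cells tends to one as $V$ grows. By translation invariance, and Theorem 1 applied conditionally on the field,

$$\mathrm E\int_0^T\mu_0\,dt=\lim_{V\uparrow\mathbb Z^d}\frac1{|V|}\sum_{i\in V}\mathrm E\int_0^T\mu_i^V\,dt\le C.$$

Let $T\to\infty$ and apply Lemma 1. This proves the first assertion.

Convergence of the ACLA is Lemma 7. By the first assertion, almost surely the hypotheses of Lemma 9 hold for all sufficiently small $a$, with $\sigma=\omega^*$ on $N_R(i)$. That lemma and dominated convergence prove the second assertion. Applying it to the cells of $N_1(i)$ proves the last statement. ■

## V. Lower Bounds and Examples

### A. Optimality of the Double Logarithm

*Theorem 4:* There are fixed basic parameters, with $m=2$ and $\Delta=3$, such that the following hold for every sufficiently small $a_*$.

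1. Some ACLA on a path satisfies (A1)–(A3) and has $\delta(a)\ge c/\log\log(1/a_*)$ for all $a\in[a_*,1)$.
2. Some ACLA on a binary tree satisfies (A1)–(A3) and has $\delta(a_*)\ge c$.

Thus the rate in Theorem 2 is optimal among all distributions of $a$ on $[a_*,1)$, and the randomization of $a$ is necessary.

*Proof:* Take a finite rooted tree in which every cell has at most two children. Use actions $0,1$, activation probabilities $1/2$, and the rule

$$F^v(\alpha)=\tfrac12+\tfrac18\alpha_v\big(k_v-\tfrac12\big).$$

Here $k_v$ counts the neighbors playing $1$, with an extra $1$ added at the root. A cell playing $0$ is discontent if its parent plays $1$.

Let $\xi_v$ be uniform on $[0,\frac12]\times[-60.5,-60]$. Put $q_v=p_{v1}$ and $o_v=\log(q_v/(1-q_v))$. Measuring time in units of $16$, we have

$$\dot o_v=q_w+\sum_{u\text{ child of }v}q_u-\tfrac12,\qquad o_v(0)\in[-61,-60], \tag{15}$$

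where $w$ is the parent of $v$, and $q_w\equiv1$ if $v$ is the root. Let $t_v$ be the first time that $q_v=1/12$. The root has $\frac12\le\dot o\le\frac52$, so its time lies in $[20,122]$.

Until $t_w$, every proper descendant of $w$ has $\dot o\le-1/4$. Indeed, this holds while all of them have $q\le1/12$, so none of them can reach $1/12$ first. As $\dot o_v\le5/2$ always, a child $v$ of $w$ has $t_v>t_w+20$.

We claim by induction that $\dot o_v\ge1/4$ from time $t_w+20$ on. The parent has $\dot o_w\ge1/4$ from $t_w$ on, by the inductive hypothesis or because it is the root. Hence $q_w\ge3/4$ from $t_w+20$ on, and (15) gives the claim.

So, apart from a window of length $20$, $o_v$ first falls and then rises at rate at least $1/4$. It follows that

$$\int_0^\infty|q_v(t)-1_{t\ge t_v}|\,dt\le C$$

for every cell, including the root. Integrating (15) over $[0,t_v]$ now gives $t_v=2t_w+O(1)$. Since also $t_v>t_w+20$, every cell of depth $k$ satisfies $c2^k\le t_v\le C2^k$.

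By Lemma 9, there are an integer $k_1$ and $a_0>0$ with the following property. For $a\le a_0$, a cell of depth at most $\log_2L-k_1$ ends at $1$ with probability at least $3/4$. A cell of depth at least $\log_2L+k_1$ ends at $0$ with probability at least $3/4$. A descending path from the first kind of cell to the second therefore contains a discontent cell with probability at least $1/2$. We take $a_0$ small enough that the root is of the first kind.

For assertion 1, take a path with $n=\lceil\log_2\log(1/a_*)\rceil+k_1+1$ cells. Then $\delta(a)\ge1/(2n)$ on $[a_*,a_0]$. For $a>a_0$, fix $N$ with $(1-a_0)^N\le fa_0/8$. With probability at least $c$, the root is rewarded for $1$ and the last cell for $0$ at each of the first $N$ steps. By (12), both then keep these actions in the limit with probability at least $1/2$. So $\delta(a)\ge c/n$ here too.

For assertion 2, put $K=\log_2\log(1/a_*)$ and take the complete binary tree of depth $\lceil K\rceil+k_1$. From each cell of depth $\lfloor K\rfloor-k_1$, choose a descending path to a leaf. These paths are disjoint, so $\delta(a_*)\ge2^{-2k_1-3}$. ■

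### B. The Role of the Assumptions

*Example 1 (deterministic start).* Without (A3), a fixed finite ACLA can end incompatible with probability tending to one as $a\to0$.

Join a cell $u$ to a cell $u'$ and to the first cells $l,r$ of two paths of equal length. Use actions $0,1$ and activation probabilities $1/2$. Set

$$F^{u'}=\tfrac12+\tfrac1{16}1_{\alpha_u=\alpha_{u'}},\qquad F^u=F^{u'}+\tfrac18\big(\alpha_u\alpha_l+(1-\alpha_u)\alpha_r\big).$$

For a path cell, set $F^v=\frac12+\frac18\alpha_v(k_v-\frac34)$. Here $k_v$ counts the path neighbors playing $1$, with $\alpha_u$ added at $l$ and $1-\alpha_u$ added at $r$. Assumptions (A1) and (A2) hold with parameters independent of the path length. So we may give each path $R+1$ cells, with $R$ as in Lemma 9.

Start $u,u'$ at $(\frac12,\frac12)$, and let every path cell play $1$ with initial probability $1/16$. By symmetry, the mean flow keeps $u,u'$ at $(\frac12,\frac12)$, and all path cells then tend to action $0$. By Lemma 9, both far ends have final action $0$ with probability tending to one. Whichever action $u$ takes, one of the paths then contains a discontent cell.

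In particular, convergence to compatibility from *every* interior configuration, as stated in [1, Theorem 4], does not hold for the random process.

*Example 2 (ties).* For a constant rule the mean flow is stationary, and $M=\infty$. So Theorem 1 fails without (A2).

*Example 3 (three-cell interactions).* On a triangle with actions $\pm1$, let every cell use the rule $\frac12+\frac14\alpha_1\alpha_2\alpha_3$. This is a potential rule without ties. The mean actions obey $\dot s_1=\frac14\rho_1(1-s_1^2)s_2s_3$ and the two similar equations.

If all $|s_i(0)|\le\varepsilon\le1/4$, then all $|s_i|\le2\varepsilon$ until time $1/\varepsilon$. With independent uniformly distributed initial vectors, this gives $\Pr(M\ge1/\varepsilon)\ge\varepsilon^3$. So the exponential bound of Theorem 1 does not extend to general potential rules.

## VI. Conclusions

For pairwise potential rules without ties, a random start bounds the expected hesitation per cell over all time, whatever the size of the system. As a result, the original ACLA with a small constant learning parameter ends on the infinite lattice in a configuration where each cell is content with high probability. On arbitrary finite graphs, guaranteeing an expected fraction $\varepsilon$ of discontent cells requires a randomized learning parameter ranging down to $\exp(-\exp(\Theta(1/\varepsilon)))$, and this range suffices. Whether Theorems 2 and 3 hold for potentials with interactions among three or more cells remains open.
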